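# Cooperative Source Seeking without Curvature Bounds: When Linear Compass-free Controllers Need Two-way Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when networked vehicles, each sampling one concave quadratic field, can reach the maximizer of the sum of the fields with no prior bound on their curvature. We consider stochastic extremum seeking (ES) controllers built from linear time-invariant filters of arbitrary order, which use relative positions on a strongly connected graph and need no messages and no compass. Convergence is meant in the sense of stochastic averaging. On a line, a successful controller always exists. In three or more dimensions, one exists if and only if the two-way links form a connected graph. The same criterion holds in the plane for mirror-symmetric controllers, yet five planar vehicles with no two-way link succeed by turning one measurement through a right angle. For the controller of Li, You and Song with fixed gains, we also quantify the effect of a small balanced asymmetry $\delta$ in the weights of a fixed undirected graph. Its limiting average system tolerates curvature of exact order $\delta^{-4}$ in the plane and $\delta^{-2}$ in higher dimensions.

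## 1 Introduction

This paper concerns the prior knowledge that a multi-vehicle system needs in order to locate the maximizer of several aggregated unknown fields. Li, You and Song (2020) solve this problem by distributed stochastic ES (DSES) controllers. Each of their fields may be flat in some directions, so that no vehicle can succeed alone. On undirected graphs, any positive gains work. On directed graphs, their Proposition 2 is stated with a free parameter $\varrho>0$, but its proof takes $\varrho$ below a threshold that depends on the largest curvature of the unknown fields. We ask whether a better analysis, or a better controller, can remove this dependence.

The first difficulty is that a negative answer must cover controllers of every order, designed with full knowledge of the graph. The second is that the fields offer few ways to excite an instability, since each acts statically on a single vehicle. We show that nearly parallel ridges in the plane are enough. They destabilize every linear time-invariant, isotropic, relative-position controller that seeks the source with non-symmetric integral action, and one-way links cannot carry symmetric integral action.

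Together with matching designs, this lower bound identifies the graphs on which such controllers can dispense with a curvature bound. A five-vehicle example shows that mirror symmetry cannot be dropped in the plane. The argument also applies to the DSES controller, although that controller exchanges messages, and gives the exact order of its curvature margin.

The average systems here are continuous-time distributed optimization algorithms, as in Wang and Elia (2010). On undirected graphs these need no curvature bound (Kia, Cortés and Martínez, 2015; Jané-Soneira et al., 2025). On directed graphs, Gharesifard and Cortés (2014) give a five-node counterexample for one algorithm with unit gain, and restore convergence by a gain that depends on the gradient Lipschitz constant. The conditions of Kia et al. (2015) and Zhu et al. (2019) also involve this constant. Li, Chesi and Hong (2021) can avoid it when *every* local cost is strongly convex with a known modulus. Our lower bound shows that a known modulus for the *sum* is no substitute. Adaptive gains with exchanged auxiliary states (Li et al., 2018) lie outside our class. These works analyze particular algorithms or give sufficient conditions, and do not rule out a whole class of controllers.

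Three earlier ideas guide the proofs. Colgate and Hogan (1988) deduce passivity from stability against all passive environments, a much richer set of tests than ours. The instability we construct is a destabilization by damping under non-conservative forces, well known in mechanics (Krechetnikov and Marsden, 2007). Rotated relative positions are the complex weights used in formation control by Lin et al. (2014).

Section 2 specifies the problem and the controllers. Section 3 gives the lower bound, the designs and the consequences for the DSES controller. Section 4 works out two examples, and Section 5 concludes.

**Notation:** A prime denotes the transpose, $\dagger$ the conjugate transpose, and $\iota=\sqrt{-1}$. The Kronecker and entrywise products are $\otimes$ and $\circ$. The $i$-th unit vector is $e_i$, $\Pi=1_n1_n'/n$, and $J$ is the planar rotation by $90^\circ$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$. A root is *unstable* if its real part is positive.

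## 2 Problem Formulation

### 2.1 The cooperative source seeking problem

There are $n\ge2$ vehicles $\dot z_i=u_i$ in $\mathbb R^m$. Vehicle $i$ samples $f_i(z_i)$, and the source $z^*$ maximizes $\sum_if_i$. We keep the two assumptions of Li et al. (2020).

**Assumption 1.** $f_i(z)=-\frac12z'H_iz+b_i'z+c_i$, where every $H_i$ is positive semi-definite and $\sum_iH_i$ is positive definite.

Let $H^d=\mathrm{diag}(H_1,\dots,H_n)$, and let $z$ and $b$ stack the $z_i$ and $b_i$.

### 2.2 Networked multi-vehicle systems

Vehicle $i$ measures $z_j-z_i$ for $j\in\mathcal N_i$. This defines a directed graph $\mathcal G$, with positive edge weights and Laplacian $L$.

**Assumption 2.** $\mathcal G$ is strongly connected.

Let $\xi$ be the positive vector with $\xi'L=0$ and $\xi'1_n=1$, and let $\Xi=\mathrm{diag}(\xi)$. The *two-way graph* $\mathcal G_2$ is the undirected graph on the same nodes that joins $i$ and $j$ when both $j\in\mathcal N_i$ and $i\in\mathcal N_j$.

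We consider all controllers of the form

$$u_i=A_i(s)\big[\kappa^{-1}\sin(\eta_i)\Delta_i\big]+\sum_{j\in\mathcal N_i}B_{ij}(s)[z_j-z_i]+\gamma\frac{\mathrm d\sin(\eta_i)}{\mathrm dt}.\tag{1}$$

Here $A_i$ and $B_{ij}$ are proper real rational $m\times m$ filters with zero initial state. They may be unstable, differ between vehicles and depend on $\mathcal G$. The ES signals are those of Liu and Krstic (2010). That is, $\Delta_i$ is $f_i(z_i)$ after a washout filter, and $\eta_i(t)=\chi_i(t/\epsilon)$ for independent Ornstein–Uhlenbeck processes $\mathrm d\chi_i=-\chi_i\mathrm dt+g\,\mathrm dw_i$ with $\chi_i(0)=0$. Finally, $\gamma,g>0$ and $\kappa=\frac\gamma2(1-e^{-g^2})$.

A controller is *compass-free* if its filters commute with all rotations, so that each vehicle can run it in its own frame. It is *isotropic* if its filters are scalar multiples of $I_m$. For $m\ne2$ these notions coincide. For $m=2$, a compass-free filter has the form $a(s)I_2+\tilde a(s)J$, and isotropy adds mirror symmetry.

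### 2.3 The objective of this work

The guarantee sought by Li et al. (2020) is that, for some $C,\lambda>0$ and $T(\epsilon)\to\infty$, and for all $i$ and $\delta_0>0$,

$$\lim_{\epsilon\to0}\mathcal P\big\{\|z_i-\gamma\sin(\eta_i)-z^*\|\le Ce^{-\lambda t}+\delta_0,\ \forall t\le T(\epsilon)\big\}=1.\tag{2}$$

We allow $C$, $\lambda$ and $T$ to depend on the fields and the initial condition. A controller is *field-independent* if (2) holds for all initial positions and all fields satisfying Assumption 1. Our objective is to decide when such a controller exists.

In the coordinates $z_i-\gamma\sin(\eta_i)$, the signal $\sin(\eta_i)\Delta_i$ averages to $\kappa\nabla f_i$, because the odd moments of $\sin(\eta_i)$ vanish. The average system of (1) is therefore

$$\dot z_i=A_i(s)[b_i-H_iz_i]+\sum_{j\in\mathcal N_i}B_{ij}(s)[z_j-z_i].\tag{3}$$

We use the following averaging principle (Freidlin and Wentzell, 2012, Chapter 7, Theorem 2.1). Let $F$ be bounded and Lipschitz, and suppose that $T^{-1}\int_t^{t+T}F(x,\chi(\tau))\mathrm d\tau\to\bar F(x)$ in probability, uniformly in $t$, for each $x$. Then solutions of $\dot x=F(x,\chi(t/\epsilon))$ converge in probability to those of $\dot x=\bar F(x)$, uniformly on bounded intervals.

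The principle applies after a cut-off outside a neighborhood of the average trajectory. Hence *(2) holds if and only if the average trajectory converges exponentially to the source*. For necessity, fix $t$ and let $\epsilon\to0$. For sufficiency, let $T(\epsilon)$ grow slowly enough.

## 3 Limits of Stochastic ES Controller Design

### 3.1 The lower bound for one-way links

**Proposition 1.** *Let $m\ge2$, let Assumption 2 hold, and let $\mathcal G_2$ be disconnected. Consider any isotropic controller (1) whose average system reaches the source whenever $H_1=\dots=H_n=I_m$. Then, for every $\mu>0$, there are fields satisfying Assumption 1 and $\sum_iH_i\succeq\mu I_m$ for which (3) has an unbounded trajectory. If $m=2$, all $H_i$ can be taken of rank one.*

The failure is thus not caused by a flat aggregated field. It comes from the following lemma, which makes no reference to the graph.

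**Lemma 1.** *Let $n\ge3$, and let $Z(s)$ be a real rational $n\times n$ matrix with inverse $G(s)$. Suppose that, as $s\to0$,*

$$Z=s^{-p}\big(R+O(s)\big),\qquad G=s^{-q}\big(\theta1_n1_n'+O(s)\big),\tag{4}$$

*where $p,q\ge1$, $R\ne0$ and $\theta\ne0$. Then at least one of the following holds.*

*(i) $p=q=1$, and $R$ is symmetric and positive semi-definite.*

*(ii) For every $\mu>0$ there are positive semi-definite $2\times2$ matrices $H_i$ of rank one, with $\sum_iH_i\succeq\mu I_2$, such that $\det(Z(s)\otimes I_2+H^d)$ has an unstable root that is not a pole of $Z$.*

*Proof of Lemma 1:* We proceed in three steps.

*Step 1: Nearly parallel ridges.* This step is written for general $m$, for later use. Fix an index $i$, a number $c\in\{0,1\}$ and a matrix $X\in\mathbb R^{n\times(m-1)}$ with rows $X_l$. For small $\rho,\nu>0$, put

$$\phi_l=\big(1,\ \rho^{(p+q)/2}X_l\big)',\qquad D=\rho^p(ce_ie_i'+\nu I_n),\qquad H_l=\frac{\phi_l\phi_l'}{D_{ll}}.\tag{5}$$

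With $\Phi=\mathrm{diag}(\phi_1,\dots,\phi_n)$, we have $H^d=\Phi D^{-1}\Phi'$ and $\Phi'(G\otimes I_m)\Phi=G+\rho^{p+q}G\circ(XX')$. The determinant lemma gives

$$\det(Z\otimes I_m+H^d)=\frac{(\det Z)^{m-1}}{\det D}\det M,\qquad M=I_n+Z\big(D+\rho^{p+q}G\circ(XX')\big).$$

Both $Z$ and $G$ are analytic in a punctured neighborhood of zero. By (4), uniformly for $\sigma$ in compact subsets of $\mathbb C\setminus\{0\}$,

$$M(\rho\sigma)=M_0(\sigma)+O(\rho+\nu),\qquad M_0=I_n+\sigma^{-p}R\big(ce_ie_i'+\theta\sigma^{-q}XX'\big).\tag{6}$$

*Step 2: The limiting polynomial.* Let $m=2$ and $X=x\in\mathbb R^n$. Reducing $\det M_0$ to a $2\times2$ determinant shows that $\sigma^{2p+q}\det M_0$ equals

$$\psi(\sigma)=(\sigma^p+cR_{ii})(\sigma^{p+q}+\theta x'Rx)-c\theta(Rx)_i(R'x)_i.\tag{7}$$

Suppose that $\psi$ has an unstable root for some $i,c,x$. Since $\psi$ is monic, we may perturb $x$ so that its entries are distinct. By (6) and Rouché's theorem, $\det M(\rho\sigma)$ has a nearby unstable root for all sufficiently small $\rho$ and $\nu$. The vectors $\phi_l$ with $l\ne i$ span $\mathbb R^2$, because $n\ge3$. Fixing $\rho$ and decreasing $\nu$ therefore gives $\sum_lH_l\succeq\mu I_2$, and (ii) holds.

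*Step 3: Symmetry.* Suppose now that no polynomial (7) has an unstable root. Note that $\sigma^N+a$ has one whenever $N\ge3$ and $a\ne0$.

If $R$ were skew-symmetric, then $c=1$ would give $\psi=\sigma^{2p+q}+\theta(Rx)_i^2$, which has an unstable root for suitable $i$ and $x$. Hence $R_s=(R+R')/2$ is nonzero. Taking $c=0$ now gives $p=q=1$ and $\theta R_s\succeq0$. Taking $c=1$ and $x=0$ gives $R_{ii}\ge0$ for all $i$. Thus $\theta>0$ and $R_s\succeq0$.

A real cubic $\sigma^3+a_2\sigma^2+a_1\sigma+a_0$ without unstable roots satisfies $a_2a_1\ge a_0$. For (7) with $c=1$ and $R_a=R-R_s$, this reads

$$0\le(Rx)_i(R'x)_i=(R_sx)_i^2-(R_ax)_i^2\qquad\text{for all }x.$$

So row $i$ of $R_a$ is a multiple of row $i$ of $R_s$. Since $(R_a)_{ii}=0$, either the multiple is zero or $(R_s)_{ii}=0$. In the latter case, row $i$ of $R_s\succeq0$ vanishes. Hence $R_a=0$, and (i) holds. ∎

*Proof of Proposition 1:* The graph conditions imply $n\ge3$. Regard the filters as scalars. No $A_i$ vanishes identically, since otherwise $b_i$ would not affect the motion. Define

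$$Z_{ii}=A_i^{-1}\Big(s+\sum_{j\in\mathcal N_i}B_{ij}\Big),\qquad Z_{ij}=-A_i^{-1}B_{ij}\quad(j\in\mathcal N_i),$$

with all other entries zero. Properness of the filters makes $Z$ and $Z\otimes I_m+H^d$ invertible as rational matrices. For $z(0)=0$, the Laplace transform of the solution of (3) is

$$(Z\otimes I_m+H^d)^{-1}b/s.\tag{8}$$

*Step 1: Verification of (4).* When $H^d=I$, the source is $\frac1n\sum_ib_i$. By the final value theorem, $U=(Z+I_n)^{-1}$ is analytic at zero with $U(0)=\Pi$. With $G=Z^{-1}$, we have

$$ZU=UZ=I_n-U,\qquad G(I_n-U)=(I_n-U)G=U.\tag{9}$$

If $Z$ were analytic at zero, then $Z(0)\Pi=I_n-\Pi$, which fails on $1_n^\perp$. If $G$ were analytic at zero, then $G(0)(I_n-\Pi)=\Pi$, which fails on $1_n$. So both have poles. By (9), the leading coefficient $R$ of $Z$ satisfies $R1_n=0$, and that of $G$ is annihilated on both sides by $I_n-\Pi$. This proves (4).

*Step 2: Exclusion of alternative (i).* Suppose that (i) holds, and write $Z=R/s+Z_0+O(s)$ and $U=\Pi+sU_1+O(s^2)$. Then (9) gives $RU_1+Z_0\Pi=I_n-\Pi$. Thus $RU_1$ is the identity on $1_n^\perp$, and $R$ has rank $n-1$.

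On the other hand, symmetry allows a nonzero off-diagonal $R_{ij}$ only on an edge of $\mathcal G_2$. Since $R1_n=0$, the indicator vector of every component of $\mathcal G_2$ lies in the kernel of $R$. There are at least two components, a contradiction.

Hence (ii) holds. For $m>2$, replace $H_i$ by $\mathrm{diag}(H_i,\mu I_{m-2})$. The inverse in (8) then has a pole with positive real part, so the trajectory is unbounded for some $b$. ∎

The obstruction also applies to continuously differentiable, time-invariant average dynamics that start from a rest state and linearize to an isotropic system (3). Suppose that, for every admissible $H^d$, they satisfied $\|z(t)-1_n\otimes z^*\|\le Ce^{-\lambda t}(\|z(0)\|+\|b\|)$ for small data. Differentiating with respect to the data would give the same estimate for the linearization, contradicting Proposition 1.

### 3.2 Field-independent controllers

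We use the proportional-integral law of Kia et al. (2015) with matrix weights $C_{ij}$, namely

$$A_i=I_m,\qquad B_{ij}=(1+k/s)C_{ij},\qquad k>0.\tag{10}$$

Define $W$ by $(Wz)_i=\sum_{j\in\mathcal N_i}C_{ij}(z_i-z_j)$. The average system is

$$\dot z=b-H^dz-Wz-v,\qquad\dot v=kWz,\qquad v(0)=0.\tag{11}$$

Let $\mathcal U=\{1_n\otimes a:a\in\mathbb R^m\}$, and let $W^+$ be the Moore–Penrose inverse of $W$.

**Proposition 2.** *Suppose that $W'$ vanishes on $\mathcal U$ and that $y'Wy>0$ for all nonzero $y\in\mathcal U^\perp$. Suppose also that one of the following holds:*

*(a) $W=W'$;*

*(b) $m=1$;*

*(c) $m=2$, and $(I_n\otimes e)'W^+(I_n\otimes e)$ is symmetric for every unit vector $e\in\mathbb R^2$.*

*Then there is $k_0>0$, depending only on $W$, such that (10) is field-independent for all $k\in(0,k_0)$.*

Case (a) is essentially Theorem 8 of Kia et al. (2015). Case (c) asks for symmetry only under parallel forces. This suffices because, in the plane, the forces along a marginal mode must be nearly parallel, as the next lemma will show.

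**Lemma 2.** *Let $z\in\mathbb C^{mn}$, $w=H^dz$ and $h=z^\dagger w$, where all $H_l\succeq0$. Then $0\le z_l^\dagger w_l\le h$, $|(\mathrm{Im}\,z)'w|\le h$ and $\|w\|^2\le\|H^d\|h$. If $m=2$ and $i$ is given, the phase of $z$ can be chosen so that $\|\mathrm{Im}\,z_i\|\,\|w_i\|\le\sqrt2\,h$.*

*Proof:* We have $h=(\mathrm{Re}\,z)'H^d\,\mathrm{Re}\,z+(\mathrm{Im}\,z)'H^d\,\mathrm{Im}\,z$. The first three claims follow from positivity and the Cauchy–Schwarz inequality. For the last, choose the phase so that $z_i'z_i\ge0$. Then $\mathrm{Re}\,z_i$ and $\mathrm{Im}\,z_i$ are orthogonal, and the second is no longer than the first. By Cauchy–Schwarz, each has inner product at most $h$ in modulus with $w_i$. If $\mathrm{Im}\,z_i\neq0$, they form a basis of the plane, so $\|w_i\|^2\le2h^2/\|\mathrm{Im}\,z_i\|^2$. ∎

*Proof of Proposition 2:* All implied constants depend only on $W$, and $k$ is small.

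*Step 1: Reduction to imaginary eigenvalues.* The subspace $\{v\in\mathcal U^\perp\}$ is invariant under (11) and contains the equilibrium $z=1_n\otimes z^*$, $v=b-H^dz$. It suffices to show that the system matrix is Hurwitz on this subspace.

Zero is not an eigenvalue. Indeed, $Wz=0$ gives $z=1_n\otimes a$, and then $H^dz=-v\in\mathcal U^\perp$ gives $a=0$ by Assumption 1. Any other eigenvalue $s$ satisfies

$$(sI+H^d)z+\zeta Wz=0,\qquad\zeta=1+k/s,\qquad\|z\|=1.\tag{12}$$

For $H^d=kI$, this becomes $(s+k)(sI+W)z=0$, so $\mathrm{Re}\,s<0$. The admissible matrices $H^d$ form a convex set. It thus remains to exclude $s=\iota\omega$ with $\omega>0$.

*Step 2: The size of a marginal mode.* Let $y$ be the projection of $z$ onto $\mathcal U^\perp$. Put $w=H^dz$, $h=z^\dagger w$ and $\ell=y^\dagger Wy$. Multiplying (12) by $z^\dagger$ gives

$$\ell=-\frac{s(s+h)}{s+k}=\frac{\omega^2(k-h)-\iota\omega(\omega^2+hk)}{\omega^2+k^2}.$$

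Since $\ell\ne0$, we have $y\ne0$ and $\mathrm{Re}\,\ell\asymp|\ell|\asymp\|y\|^2$. In particular $h<k$, and

$$\frac\omega k+\frac h\omega\le\frac{|\mathrm{Im}\,\ell|}{\mathrm{Re}\,\ell}\lesssim1.\tag{13}$$

Put $x=\zeta Wy=-w-sz$. From (13) we obtain, in turn,

$$h\lesssim\omega\lesssim k,\qquad|\zeta|\asymp\frac k\omega,\qquad\|y\|\asymp\frac{\omega}{\sqrt k},\qquad\|x\|\asymp\|w\|\asymp\sqrt k.\tag{14}$$

Since $\|y\|\lesssim\sqrt k$, we also have $\|z_l\|\asymp1$ for all $l$.

*Step 3: The three cases.* In case (a), $\ell$ is real, contradicting (13). In case (b), $|w_l|\le h/|z_l|\lesssim k$ for all $l$, contradicting (14).

In case (c), take $i$ with $\|w_i\|\asymp\sqrt k$, choose the phase by Lemma 2, and put $a=\mathrm{Re}\,z_i$. By (14), $z_l=a+O(\omega/\sqrt k)$ for all $l$, and $\|a\|\asymp1$. Hence

$$|a'w_l|\le z_l^\dagger w_l+\|z_l-a\|\,\|w_l\|\lesssim\omega.$$

Let $e$ be a real unit vector orthogonal to $a$. Then $x=x_0\otimes e+O(\omega)$ for some $x_0\in\mathbb C^n$, and condition (c) gives $|\mathrm{Im}\,x^\dagger W^+x|\lesssim\omega\sqrt k$. But $x^\dagger W^+x=|\zeta|^2\bar\ell$, whose real part is of order $k$. So (13) yields $\omega/k\lesssim\omega/\sqrt k$, which is false for small $k$. ∎

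**Corollary 1.** *Under Assumption 2, the following hold for the controllers (1).*

*(a) For $m=1$, a field-independent controller always exists.*

*(b) For $m\ge3$, a compass-free field-independent controller exists if and only if $\mathcal G_2$ is connected.*

*(c) For $m=2$, an isotropic field-independent controller exists if and only if $\mathcal G_2$ is connected. However, a compass-free one exists on a five-node graph with no two-way link.*

*Proof:* For (a), take $W=\Xi L$, so that $W+W'$ is the Laplacian of a connected undirected graph. If $\mathcal G_2$ is connected with Laplacian $L_2$, take $W=L_2\otimes I_m$. Necessity in (b) and (c) is Proposition 1. The five-node graph is given in Section 4.2. ∎

### 3.3 Extension to the DSES controller

The directed DSES controller of Li et al. (2020) transmits auxiliary states, so it is not of the form (1). Its average system is

$$\begin{aligned}\dot z&=-\alpha(L\otimes I_m)(\varphi z+v)+\kappa\beta\big(\mathrm{diag}(r_{ii})^{-1}\otimes I_m\big)(b-H^dz),\\ \dot v&=(L\otimes I_m)z,\end{aligned}\tag{15}$$

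where $\varphi=\varrho+(1+\alpha)/(\alpha\varrho)$, and $r_{ii}(t)=(e^{-Lt})_{ii}>0$ tends exponentially to $\xi_i$. Replacing $r_{ii}$ by $\xi_i$ gives the *limit system*. We call it stable if its matrix is Hurwitz on the invariant subspace $(\xi'\otimes I_m)v=0$.

**Proposition 3.** *Let $m\ge2$, let Assumption 2 hold, and fix any positive gains. The DSES controller satisfies (2) for all fields in Assumption 1 and all initial $z,v$ if and only if $\Xi L$ is symmetric.*

So on every graph without this detailed balance, no choice of $\varrho$ serves all fields. The next result measures how quickly the guarantee for undirected graphs is lost.

Let $S$ be the Laplacian of a connected undirected graph. Let $K\ne0$ be a skew-symmetric matrix supported on its edges, with $K1_n=0$. For small $\delta>0$, the matrix $L=S+\delta K$ is a balanced Laplacian. Define $\Lambda_m(\delta)$ as the infimum of $\max_i\|H_i\|$ over the fields in Assumption 1 for which the limit system is not stable.

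**Proposition 4.** *Fix $S$, $K$ and any positive gains. For all sufficiently small $\delta>0$, with constants independent of $\delta$,*

$$\Lambda_1(\delta)=\infty,\qquad\Lambda_2(\delta)\asymp\delta^{-4},\qquad\Lambda_m(\delta)\asymp\delta^{-2}\quad(m\ge3).$$

Both proofs are in the Appendix. By comparison, the sufficient conditions of Gharesifard and Cortés (2014) and Li et al. (2020) see this graph only through $L+L'$. For fixed gains, the curvature they certify stays bounded as $\delta\to0$.

## 4 Illustrative Examples

### 4.1 Three vehicles on a directed cycle

Let $(Lx)_l=x_l-x_{l+1}$ with indices modulo 3. Take $\alpha=1$, $\kappa\beta=1/3$ and any $\varrho>0$. The limit system has $Z=sI_3+\varphi L+L^2/s$, so $R=L^2$ and $\theta=1/3$.

For $i=1$, $c=1$ and $x=(0,1,-1)'$, we find $R_{11}=1$, $x'Rx=3$, $(Rx)_1=-3$ and $(R'x)_1=3$. Thus

$$\psi(\sigma)=\sigma^3+\sigma^2+\sigma+4,$$

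which has roots close to $0.37\pm1.47\iota$. The Hessians (5) are

$$H_1=\frac1{\rho(1+\nu)}\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad H_{2,3}=\frac1{\rho\nu}\begin{bmatrix}1&\pm\rho\\\pm\rho&\rho^2\end{bmatrix}.$$

With $b=0$, the fields are three ridges through the source. For small $\rho$ and $\nu$, the limit system has a slow, growing oscillation along them.

### 4.2 Five planar vehicles with no two-way link

Let $\mathcal N_i=\{i+1,i+2\}$ modulo 5, so that no two vehicles see each other. In (10), take $C_{i,i+1}=I_2$ and $C_{i,i+2}=J$. This controller is compass-free. With $P$ the cyclic shift,

$$W=(I_5-P)\otimes I_2+(I_5-P^2)\otimes J.$$

Both $W$ and $W'$ vanish on $\mathcal U$. Consider a Fourier mode on which $P$ acts as $\lambda=e^{\iota\vartheta}\ne1$, where $\lambda^5=1$. There $W$ acts as the normal matrix $(1-\lambda)I_2+(1-\lambda^2)J$. Its eigenvalues have real parts $1-\cos\vartheta\pm\sin2\vartheta$, which exceed $0.1$ for $\vartheta=\pm72^\circ,\pm144^\circ$. So $W+W'$ is positive definite on $\mathcal U^\perp$.

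Since $e'Je=0$, the matrix $(I_5\otimes e)'W^+(I_5\otimes e)$ acts on this mode as

$$\frac{1-\lambda}{(1-\lambda)^2+(1-\lambda^2)^2}=\frac1{2-\lambda^2-\lambda^3}.$$

This number is real because $\lambda^3=\bar\lambda^2$. A real circulant matrix with real eigenvalues is symmetric, so Proposition 2(c) applies. For small $k$, the five vehicles succeed for all fields in Assumption 1. By Proposition 1, the same graph admits no isotropic field-independent controller in the plane and no compass-free one in $\mathbb R^3$.

## 5 Conclusion

For linear time-invariant, isotropic, relative-position controllers in dimension at least two, cooperative source seeking without a curvature bound is possible exactly when the two-way links connect the vehicles. A line imposes no such requirement, and in the plane a common handedness can overcome it. The graphs on which handedness suffices remain to be characterized. The lower bound does not cover controllers with a common compass or time-varying filters, and it covers adaptive ones only under the local estimate of Section 3.1.

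## Appendix A. Proof of Proposition 3

As in Step 1 of the proof of Proposition 2, zero is not an eigenvalue of the limit system on $(\xi'\otimes I_m)v=0$. Its nonzero eigenvalues are the roots of $\det(Z\otimes I_m+H^d)$, where

$$Z=(\kappa\beta)^{-1}\Xi\big(sI_n+\alpha\varphi L+\alpha L^2/s\big).$$

Splitting along the kernel and range of $L$ gives $Z^{-1}=\kappa\beta1_n1_n'/s+O(s)$. So (4) holds with $p=q=1$ and $R=\alpha\Xi L^2/(\kappa\beta)$.

*Sufficiency.* If $\Xi L$ is symmetric, then $\Xi L$ and $\Xi L^2=L'\Xi L$ are positive semi-definite. Suppose that $(Z(s)\otimes I_m+H^d)z=0$ with $\mathrm{Re}\,s\ge0$ and $s\ne0$. Multiplying by $z^\dagger$ and taking real parts gives $(L\otimes I_m)z=0$ and $H^dz=0$, so $z=0$. The limit system is therefore stable. System (15) is an exponentially vanishing perturbation of it, and a common shift of the $v_i$ does not affect $z$. Hence $z$ converges exponentially to $1_n\otimes z^*$.

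*Necessity.* Suppose that $\Xi L$ is not symmetric, which forces $n\ge3$. Split $\Xi^{1/2}L\Xi^{-1/2}=\hat S+\hat K$ into symmetric and skew parts. Both annihilate $\Xi^{1/2}1_n$, and $\hat S$ is positive definite on the orthogonal complement. Since $\hat K\ne0$, diagonalizing $\hat S$ shows that $\hat S\hat K+\hat K\hat S\ne0$. This is the skew part of $(\hat S+\hat K)^2$, so $R$ is not symmetric.

Lemma 1, with padding when $m>2$, gives fields for which the matrix $\mathcal A$ of the limit system has an unstable eigenvalue $s_0$. Take $b=0$, and choose $\lambda\in(0,\mathrm{Re}\,s_0)$ different from the real parts of all eigenvalues. Then $\mathcal A-\lambda I$ is hyperbolic with a nontrivial unstable subspace. So there is a quadratic form $V$, positive somewhere, whose derivative along $\mathcal A-\lambda I$ is positive definite.

Along (15), it follows that $\dot V\ge2\lambda V$ after some time $t_1$. A solution with $V>0$ at $t_1$ is thus unbounded. But (2) would make $z$ decay exponentially and $v$ bounded. ∎

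## Appendix B. Proof of Proposition 4

Absorb the factor $n\kappa\beta$ into $H^d$. Then $Z=sI+Y+R/s$ with $Y=\alpha\varphi L$ and $R=\alpha L^2$, and $\theta=1/n$. The matrices $Y$ and $R$ annihilate $1_n$ on both sides. For small $\delta$, their symmetric parts are uniformly positive definite on $1_n^\perp$, and their skew parts are $O(\delta)$. Explicitly,

$$R_s=\alpha(S^2+\delta^2K^2),\qquad R_a=\alpha\delta N,\qquad N=SK+KS\ne0.$$

We omit the factor $\otimes I_m$.

*Step 1: Lower bounds.* For $H^d=I$, the limit system is stable at $\delta=0$ by Appendix A, and hence for small $\delta$. If it is not stable for some admissible $H^d$, then a point of the segment from $I$ to $H^d$ has an eigenvalue $\iota\omega$ with $\omega>0$. It suffices to bound the norm of that point from below, and we rename it $H^d$.

Let $z$ be a unit null vector of $Z(\iota\omega)+H^d$. Define $y,w,h$ as in Section 3.2, and put $d=\|\mathrm{Im}\,y\|$. Then

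$$w=-\iota\omega z-Yy+\iota Ry/\omega.\tag{16}$$

Multiplying by $z^\dagger$ gives

$$h+\mathrm{Re}\,y^\dagger Yy=-\frac{\mathrm{Im}\,y^\dagger Ry}\omega,\qquad\omega+\mathrm{Im}\,y^\dagger Yy=\frac{\mathrm{Re}\,y^\dagger Ry}\omega.$$

The second identity shows that $y\ne0$. Since $|\mathrm{Im}\,y^\dagger Ry|\lesssim\delta\|y\|d$ and $d\le\|y\|$, the first gives $\omega\lesssim\delta$. The second then gives $\|y\|\asymp\omega$, and (16) gives $\|w\|\asymp1$. Returning to the first identity and using Lemma 2, we obtain, for every choice of the phase of $z$,

$$h+\omega^2\lesssim\delta d,\qquad\|H^d\|h\gtrsim1.\tag{17}$$

As $d\lesssim\omega\lesssim\delta$, we have $h\lesssim\delta^2$, and so $\|H^d\|\gtrsim\delta^{-2}$ in every dimension.

If $m=1$, then $|z_l|\asymp1$ and $|w_l|\le h/|z_l|\lesssim\delta^2$. This contradicts $\|w\|\asymp1$, so $\Lambda_1=\infty$.

If $m=2$, take $i$ with $\|w_i\|\asymp1$ and choose the phase by Lemma 2. Then $\|\mathrm{Im}\,z_i\|\lesssim h\lesssim\delta d$, so $\|\mathrm{Im}\,z\|\lesssim d$. Multiplying the real part of (16) by $(\mathrm{Im}\,z)'$ and using Lemma 2 gives

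$$d^2/\omega\lesssim h+\omega d^2+\omega d\lesssim\delta d.$$

Thus $d\lesssim\delta\omega$. Now (17) yields $\omega\lesssim\delta^2$, then $h\lesssim\delta^4$, and finally $\|H^d\|\gtrsim\delta^{-4}$.

*Step 2: Upper bound for $m=2$.* We use the fields (5), for which $\|H^d\|\lesssim1/(\rho\nu)$. The error in (6) is uniform in small $\delta$ and bounded $X$.

Choose a nonzero row $i$ of $N$. It is linearly independent of row $i$ of $S^2$, because $N_{ii}=0<(S^2)_{ii}$. Fix $x$ with $(S^2x)_i=0\ne(Nx)_i$. This $x$ is not constant, so Assumption 1 holds. For $c=1$, the polynomial (7) is

$$\psi=(\sigma+R_{ii})(\sigma^2+\omega_0^2)+\tau,$$

where $R_{ii}\asymp1$, $\omega_0^2=\theta x'Rx\asymp1$ and $\tau=\theta[(R_ax)_i^2-(R_sx)_i^2]\asymp\delta^2$. It has a simple root $\sigma_1$ near $\iota\omega_0$, at which its derivative is of order one, and

$$\mathrm{Re}\,\sigma_1=\frac{\tau}{2(R_{ii}^2+\omega_0^2)}+O(\tau^2)\asymp\delta^2.$$

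On the circle $|\sigma-\sigma_1|=\frac12\mathrm{Re}\,\sigma_1$, we have $|\det M_0|\gtrsim\delta^2$. Take $\rho=\nu=c_0\delta^2$ with $c_0$ a small constant. Rouché's theorem gives an unstable root of $\det M$, so $\Lambda_2\lesssim\delta^{-4}$.

*Step 3: Upper bound for $m\ge3$.* By padding with identity blocks, it suffices to take $m=3$. Choose $X_0\in\mathbb R^{n\times2}$ with columns in $1_n^\perp$ and $X_0'NX_0\ne0$. These columns are independent because $N$ is skew. Put $X=X_0(\theta X_0'R_sX_0)^{-1/2}$ and $c=0$. Then $[1_n,X]$ has rank three, so Assumption 1 holds. Moreover, $\theta X'RX=I_2+\tau J$ with $|\tau|\asymp\delta$, and

$$\det M_0=\sigma^{-4}\big((\sigma^2+1)^2+\tau^2\big),\qquad M_0^{-1}=I_n-\theta RX\big((\sigma^2+1)I_2+\tau J\big)^{-1}X'.$$

The roots near $\iota$ are $\iota\pm|\tau|/2+O(\tau^2)$. Let $\sigma_1$ be the unstable one. Since $J$ is normal, $\|M_0^{-1}\|\lesssim1/\delta$ on the circle $|\sigma-\sigma_1|=\frac12\mathrm{Re}\,\sigma_1$.

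Take $\rho=\nu=c_0\delta$ with $c_0$ a small constant. By (6), every matrix on the segment from $M_0(\sigma)$ to $M(\rho\sigma)$ is invertible on this circle. The argument principle gives an unstable root of $\det M$, so $\Lambda_m\lesssim\delta^{-2}$. ∎
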